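\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cso}{c_p^{\mathrm{so}}}
\newcommand{\cuso}{c_p^{\mathrm{uso}}}
\newcommand{\gper}{g_{\mathrm{per}}}
\newcommand{\gseq}{g_{\mathrm{seq}}}
\newcommand{\gthr}{g_{\mathrm{thr}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The price of periodic scheduled opportunities\\ in condition-based maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of maintenance at scheduled and unscheduled opportunities usually place the scheduled ones at $\tau,2\tau,3\tau,\ldots$. We ask how much is lost against a planner who, at every scheduled opportunity, chooses the date of the next one from the condition of the system. We consider fully observed systems with monotone, irreversible Markov degradation and monotone repairs that are cheapest at scheduled opportunities. Either failures concern only the failed component, or emergency stops are allowed. We show that the worst-case ratio of the long-run average costs, with $\tau$ chosen optimally, equals an explicitly defined constant $R^*$, and that $1.653\le R^*\le 1.662$. For a single finite-state component with perfect replacement and no running cost, the time-threshold policies of K\'alosi, Kapodistria and Resing come within a factor $2.59$, whatever the number of states. As the set-up cost becomes small relative to the replacement cost, their worst-case ratio tends to $e/(e-1)$, and no periodic policy has a better limit.
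\end{abstract}

\section{Introduction}
Capital assets can often be maintained only when they are stopped anyway. K\'alosi, Kapodistria and Resing \cite{KKR} model this by scheduled opportunities (SOs) at $\tau,2\tau,\ldots$ and unscheduled opportunities (USOs) at the epochs of a Poisson process. For a three-state component they show that a USO should be used only if the next SO is sufficiently far away. They motivate the rigid calendar by practice, and name more states and repairs among the next steps. The same calendar is used in \cite{Zhu}. Drent, Kapodistria and Resing \cite{DKR} add imperfect repair to the three-state model and ask what is gained by moving the SOs.

With more than three states there is a clear reason to move them: a new system needs few visits and a worn one needs many. Non-periodic schedules have been optimised since \cite{BHP,Klein}, see, e.g., \cite{FZ,Grall,Luss}. Periodic and sequential strategies are compared for Markov degradation in \cite{LamYeh}, and regular inspections are reported to be competitive in numerical studies, see \cite[Section~4.2]{BS}. However, we are not aware of a bound on the loss that holds for all degradation laws and all costs.

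In this paper we give such a bound and show that it is the best possible. For monotone, irreversible degradation, and under the cost and failure assumptions of Section~\ref{sec:model}, the best periodic calendar costs at most $R^*\le1.662$ times as much as the best sequential one. So choosing each next SO from the condition of the system never saves as much as $40\%$. The result allows any number of components, shared set-up costs and imperfect repairs. If emergency stops are possible, it also allows dependent degradation and USOs caused by the system's own failures. For the model of \cite{KKR} with any number of states, we further show that the form of policy found there is within a universal factor of the sequential optimum.

The main proof shortens every sequential interval to a multiple of $\tau$ and then averages over $\tau$. Rounding intervals to a base period, and randomising that period, are known from deterministic lot sizing \cite{Roundy,TB}. Our averaging weights come from the combination $\fl{x}-\fl{x/2}-\fl{x/3}-\fl{x/6}$, of the kind used in Chebyshev's method for counting primes, see \cite{Diamond}. The integral that produces $e/(e-1)$ is familiar from rent-or-buy problems \cite{KMMO}.

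Section~\ref{sec:model} contains the model. We derive the worst-case ratio in Section~\ref{sec:ratio} and treat time-threshold policies in Section~\ref{sec:thr}. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Model formulation}\label{sec:model}
We consider a system of finitely many components. Its condition is a vector $x$, where $x_i$ lies in a closed subset of $[0,\infty)$ and $x_i=0$ means ``as good as new''. Vectors are ordered componentwise. Degradation is driven by a time-homogeneous Poisson random measure, which we call the \emph{noise}. A system that is left alone moves from $x$ at time $s$ to $\Phi_{s,t}(x)$ at time $t$. Here $\Phi$ is a measurable flow, right-continuous in $t$, and $\Phi_{s,t}$ is a fixed function of $t-s$ and of the noise on $(s,t]$ shifted to the origin. We assume that degradation is \emph{monotone} and \emph{irreversible}:
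\begin{equation}\label{eq:mono}
x\le y\ \Longrightarrow\ \Phi_{s,t}(x)\le\Phi_{s,t}(y),\qquad\text{and}\qquad \Phi_{s,t}(x)\ge x .
\end{equation}
Examples are ageing, gamma processes and cumulative shock models. So are stochastically monotone finite chains with only upward jumps, by uniformisation and quantile coupling.

The system incurs a running cost at a non-decreasing rate $f(x)\ge0$. Component $i$ fails when $x_i\ge L_i$, where $0<L_i\le\infty$. A failure causes a \emph{breakdown}, at which the set $F$ of failed components is replaced by new ones at cost $c_c(F)\ge0$. The other \emph{stops} are the SOs, each with a set-up cost $K>0$, and the USOs, which form a Poisson process of rate $\lambda\ge0$ that is part of the noise. Stops take no time. Coinciding stops are handled in the order breakdown, USO, SO.

At a stop the operator may carry out any finite sequence of \emph{jobs}, seeing the outcome of each before choosing the next. Job $j$ changes each $x_i$ into $\rho_{j,i}(x_i,\omega)\le x_i$, where $\omega$ is a fresh random outcome and $\rho_{j,i}$ is non-decreasing in $x_i$. Thus a job can be an imperfect repair, or the replacement of a group of components at a shared cost. The price of a job lies in $[0,\infty]$, depends only on the job and the type of stop, and is lowest at an SO. Replacing all components at an SO costs at most some $c_0\in(0,\infty)$.

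Concerning failures, we assume one of the following two settings.
\begin{itemize}
\item[(S)] \emph{Separate failures.} The $i$th coordinate of $\Phi_{s,t}(x)$ depends on $x$ only through $x_i$. No jobs are possible at breakdowns, $c_c(F)$ is additive in $F$, and $f$ depends only on components with $L_i=\infty$.
\item[(E)] \emph{Emergency stops.} At any moment, also during another stop, the operator may declare working components with $L_i<\infty$ to have failed. This has the same cost and consequences as their actual failure.
\end{itemize}
The model of \cite{KKR} is of type (S). In setting (E) components may accelerate each other's wear, and every breakdown may serve as an opportunity for the other components.

The system starts new at an SO at time $T_0=0$. Under a \emph{sequential} policy, the operator ends the SO at $T_n$ by choosing a gap $\Delta_n\in(0,\infty)$, and the next SO takes place at $T_{n+1}=T_n+\Delta_n$. A policy is \emph{periodic} with period $\tau$ if all gaps equal $\tau$. In both classes decisions may be randomised and may use the whole past, including the noise and the job outcomes. Bounded time intervals must contain finitely many stops and jobs almost surely.

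Let $C(H)$ be the cost incurred in $[0,H]$. The long-run average cost of a policy is $\limsup_{H\to\infty}\E C(H)/H$. We write $\gseq$ for its infimum over sequential policies, $g(\tau)$ for its infimum over policies with period $\tau$, and $\gper=\inf_{\tau>0}g(\tau)$. Clearly $\gseq\le\gper$.

\section{Derivation of the worst-case cost ratio}\label{sec:ratio}
In this section we prove our main result. Call a pair $(\Delta,p)$, consisting of a bounded random variable $\Delta>0$ and a number $p>0$, \emph{feasible} if
\begin{equation}\label{eq:feas}
(\tau-1)\,\E\fl{\Delta/\tau}\le p\qquad\text{for all }\tau>1,
\end{equation}
and define
\[
R^*=\sup\Big\{\frac{\E\Delta}{1+p}:\ (\Delta,p)\text{ feasible}\Big\}.
\]

\begin{theorem}\label{thm:main}
Every system of Section~\ref{sec:model}, in setting (S) or (E), satisfies
\[
\gper\le R^*\gseq .
\]
No smaller constant has this property, even for a single component with imperfect repair and a running cost. Moreover, $1.653\le R^*\le1.662$.
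\end{theorem}

The proof uses three propositions. The first turns a sequential policy into a periodic one, and the other two bound $R^*$.

\subsection{Rounding a sequential calendar}
Fix a sequential policy and a horizon $H$ with $\E C(H)<\infty$. Let $M\ge1$ be the number of SOs in $[0,H)$, and shorten the last gap so that $\Delta_0+\dots+\Delta_{M-1}=H$. The shortened gap is still known at its start. Let $D$ be the cost in $[0,H]$ other than the set-up costs $K$, and put $P_\tau=\sum_{n<M}\fl{\Delta_n/\tau}$.

\begin{proposition}\label{prop:round}
If $\E P_\tau>0$, then
\begin{equation}\label{eq:round}
g(\tau)\le\frac K\tau+\frac{\E D+c_0}{\tau\,\E P_\tau}.
\end{equation}
\end{proposition}

\begin{proof}
We operate the \emph{real} system with period $\tau$, guided by a simulated \emph{virtual} system that follows the sequential policy on $[0,H]$. Put $k_n=\fl{\Delta_n/\tau}$ and $S_n=\tau(k_0+\dots+k_{n-1})$. We split the $n$th virtual gap into a \emph{kept} part $(T_n,T_n+k_n\tau]$ and the remaining \emph{skipped} part, and process it in three steps.
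\begin{enumerate}
\item The virtual SO at $T_n$ is held during the real SO at $S_n$.
\item The kept part is driven by the real noise on $(S_n,S_{n+1}]$. In particular, the two systems have the same USOs. The real SOs inside this interval are not used.
\item The skipped part is simulated instantaneously, with independent noise, during the real SO at $S_{n+1}$.
\end{enumerate}
Whenever the sequential policy orders a job, we carry it out on the real system and use its outcome $\omega$ for both systems. In setting (E), at every virtual breakdown we also declare failed those components of its set $F$ that are still working in the real system.

The number $k_n$ is determined before any real noise after $S_n$ is seen. By induction on $n$, the virtual noise therefore has the correct Poisson law, and the virtual system has the law of the sequential policy. All real decisions use only the real past and independent randomisation. A job ordered in a kept part is done at a real stop of the same type. Every other job is done at a real SO. Hence no job costs more in the real system. It remains to compare the failure and running costs. Let $x$ and $\tilde x$ be the real and the virtual condition.

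In setting (E) we claim that $x\le\tilde x$ throughout. Common degradation and common jobs preserve this inequality by monotonicity. Degradation in a skipped part raises $\tilde x$ and leaves $x$ unchanged. While $x\le\tilde x$, a real component can reach its failure level only if its virtual copy does so too. So both systems have the same breakdowns with the same sets $F$, and these also preserve the inequality. Thus the failure costs are equal and the real running cost is no larger.

In setting (S), let $n_i$ and $\tilde n_i$ count the real and virtual failures of component $i$. We claim that throughout
\begin{equation}\label{eq:lex}
n_i<\tilde n_i,\qquad\text{or}\qquad n_i=\tilde n_i\ \text{ and }\ x_i\le\tilde x_i .
\end{equation}
A common job preserves \eqref{eq:lex}, and so does degradation or failure of the virtual component alone. Now consider common degradation. If $n_i=\tilde n_i$, then $x_i\le\tilde x_i$ persists until the virtual component fails, and the real one cannot fail earlier. At that moment either both are renewed or $n_i<\tilde n_i$. If $n_i<\tilde n_i$ and the real component fails, then afterwards $n_i\le\tilde n_i$ and $x_i=0$. This proves \eqref{eq:lex}, so the real failure cost is no larger. For $L_i=\infty$, \eqref{eq:lex} reads $x_i\le\tilde x_i$, so the real running cost is no larger either.

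The virtual run ends at the real SO at $S_M=\tau P_\tau$. There we replace all components and start again. This gives independent and identically distributed cycles, of length $\tau P_\tau$ and cost at most $KP_\tau+D+c_0$. Since $\E P_\tau>0$, only finitely many cycles of length zero occur in a row, so the policy is admissible. The renewal-reward theorem gives \eqref{eq:round}.
\end{proof}

\subsection{Bounds on the constant}
For $R>1$ define
\[
\Gamma(R)=\ln\frac{2R-1}{R-1}+\frac12\ln\frac{3R-1}{2R-1}+\frac16\ln\frac{6R-1}{3R-1}.
\]

\begin{proposition}\label{prop:upper}
Every feasible pair satisfies $\E\Delta\le R+\Gamma(R)\,p$ for all $R>1$. In particular, $R^*\le1.662$.
\end{proposition}

\begin{proof}
Let $w$ equal $1$ on $[1,2)$, $1/2$ on $[2,3)$, $1/6$ on $[3,6)$, and $0$ elsewhere. We first show that
\begin{equation}\label{eq:cheb}
\int_1^6\fl{y/t}\,w(t)\,dt\ge y-1,\qquad y\ge0 .
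\end{equation}
Put $\psi(m)=(y/m-1)^+$. Then $\int_0^{y/j}w(t)\,dt=\psi(j)-\psi(2j)-\psi(3j)-\psi(6j)$, and the left side of \eqref{eq:cheb} is the sum of these integrals over $j\ge1$. In this finite sum, the coefficients of $\psi(1),\psi(2),\ldots$ are $1,0,0,0,1,-2$, repeated with period six. So the sum equals
\[
\psi(1)+\sum_{k\ge1}\big(\psi(6k-1)-2\psi(6k)+\psi(6k+1)\big).
\]
As $\psi$ is convex on $(0,\infty)$, this is at least $\psi(1)\ge y-1$.

Now apply \eqref{eq:cheb} with $y=\Delta/R$, and \eqref{eq:feas} with $\tau=Rt$:
\[
\frac{\E\Delta}{R}-1\le\int_1^6\E\Big\lfloor\frac{\Delta}{Rt}\Big\rfloor w(t)\,dt\le p\int_1^6\frac{w(t)}{Rt-1}\,dt=\frac{p\,\Gamma(R)}{R}.
\]
The last assertion follows from $\Gamma(1.662)=1.6607\ldots<1.662$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\zeta$ be the Riemann zeta function. If $r>1$ and
\[
J(r):=1+\sum_{k\ge1}\frac1{k\,\zeta(k+1)\,r^k}\ge r,
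\]
then $R^*\ge r$. In particular, $R^*\ge1.653$.
\end{proposition}

\begin{proof}
For $x>1$ put $z(x)=\sum_{k\ge2}x^{-k}/\zeta(k)$, and let $p=1/z(r)$. Let $Y\ge r$ satisfy $\mathbb P(Y\ge x)=p\,z(x)$ for $x\ge r$. Then $\E Y=r+p\,(J(r)-1)$, and for $\tau>1$,
\[
\E\fl{Y/\tau}=\sum_{j\ge1}\mathbb P(Y\ge j\tau)\le p\sum_{j\ge1}z(j\tau)=p\sum_{k\ge2}\tau^{-k}=\frac p{\tau-1}-\frac p\tau .
\]
For $B>p$, let $\Delta$ equal $B$ with probability $p/B$, and $\min\{Y,B\}$ otherwise. The first alternative contributes at most $p/\tau$ to $\E\fl{\Delta/\tau}$, so $(\Delta,p)$ is feasible. As $B\to\infty$,
\[
\E\Delta\to p+\E Y=r+pJ(r)\ge r(1+p).
\]
For $r=1.653$, the terms with $k\le12$ already give $J(r)>1.6533$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The numerical bounds are Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\emph{Upper bound.} Take a sequential policy of finite average cost, a horizon $H$, and a finite $G$ with $0<G\le\gper$. Define a pair $(\Delta,p)$ by
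\[
\mathbb P(\Delta\in A)=\frac1{\E M}\,\E\sum_{n<M}\mathbf 1\{G\Delta_n/K\in A\},\qquad p=\frac{\E D+c_0}{K\,\E M}.
\]
By Proposition~\ref{prop:round}, $(G\tau-K)\,\E P_\tau\le\E D+c_0$ for every $\tau>0$. After rescaling $\tau$ by $G/K$, this is \eqref{eq:feas}. Since $\E\Delta=GH/(K\,\E M)$, the definition of $R^*$ gives
\[
GH\le R^*\,(K\,\E M+\E D+c_0)\le R^*\,(\E C(H)+c_0).
\]
Dividing by $H$ and letting $H\to\infty$ proves $\gper\le R^*\gseq$.

\emph{Lower bound.} Let $(\Delta,p)$ be feasible with $\Delta\le B$, and let $0<\varepsilon<1$. Take one component whose condition grows at unit speed, with $L=\infty$, $\lambda=0$, $K=1$ and $f(x)=\varepsilon^{-1}\mathbf 1\{x>B\}$. A repair costs $p$ and changes $x$ into $\min\{x,B-Y\}$, where the \emph{margin} $Y$ is a fresh copy of $\Delta$. A replacement costs $B$ and has margin $B$. This system belongs to both settings. Scheduling each SO for the moment when $x=B$, and repairing once, shows that $\gseq\le(1+p)/\E\Delta$.

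Consider a policy with period $\tau$, and put $\tau'=(1-\varepsilon)\tau$. If $\tau'\le1$, the set-up costs alone have rate at least $1-\varepsilon$. So let $\tau'>1$. Call a period \emph{good} if $x>B$ during at most $\varepsilon\tau$ of it. Every other period has running cost at least $\tau$.

Count the initial component as a free replacement. The condition is at most $B$ at time $t$ exactly when some job, done at a time $s\le t$, had margin at least $t-s$. Hence every good period is, for some $k\ge1$, the $k$th period after a job with margin $Y\ge(k-\varepsilon)\tau\ge k\tau'$. A job thus accounts for at most $\fl{Y/\tau'}$ good periods. Its price is at least $(\tau'-1)\E\fl{Y/\tau'}$, by \eqref{eq:feas} for a repair and trivially for a replacement.

Each job is ordered before its margin is seen. So over any number of periods, the expected job cost is at least $\tau'-1$ times the expected number of good periods, minus $B$ for the initial component. Adding the set-up costs, the average cost per period is at least $\tau'$. Therefore $\gper\ge1-\varepsilon$ and $\gper/\gseq\ge(1-\varepsilon)\,\E\Delta/(1+p)$.
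\end{proof}

\section{Derivation of a near-optimal time-threshold policy}\label{sec:thr}
Theorem~\ref{thm:main} leaves the form of the periodic policy open. We now return to the model of \cite{KKR}, with any number of states, and show that a policy of the form found there suffices up to a constant factor.

A \emph{multi-state component} has working states $0,\ldots,n-1$ and failure state $n$. It jumps only upwards, with rates $q_{xy}$, and every working state has a positive exit rate. For each $y$, the sum $\sum_{z\ge y}q_{xz}$ is non-decreasing in $x<y$. There is no running cost. The only job is a replacement, which costs $\cso$ at an SO and $\cuso$ at a USO. A failure costs $c_c$, and $0<\cso\le\cuso\le c_c$. This is a system of type (S).

A \emph{time-threshold policy} is a periodic policy given by a limit $b$ and thresholds $t^*(0)\ge\dots\ge t^*(n-1)$ in $[0,\infty]$. In state $x$ it replaces at an SO if $x>b$, and at a USO if the time until the next SO exceeds $t^*(x)$. Let $\gthr$ be the infimum of the average cost over these policies and all periods. We write $\kappa=K/\cso$ and $\alpha=1-1/e$.

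\begin{theorem}\label{thm:thr}
Every multi-state component satisfies
\[
\gthr\le\min\Big\{1+\frac e{e-1},\ \ \frac e{e-1}\big(\sqrt{2\kappa}+\sqrt{1+2\kappa}\big)^2\Big\}\,\gseq .
\]
\end{theorem}

For the proof we split the cost of each replacement into the base price $\cso$ and a \emph{surcharge}. The surcharge is $\delta_u=\cuso-\cso$ at a USO and $\delta_c=c_c-\cso$ at a failure. A \emph{spell} with horizon $t$ starts in a working state and has no SO in its interior. It ends at the first failure, at the first replacement at a USO, or after time $t$, whichever comes first.

For $v\ge0$, let $U_v(x,t)$ be the maximal expectation of $v$ times the length of the spell minus its surcharge. It is the continuously differentiable solution of the Bellman equation
\begin{equation}\label{eq:bell}
\partial_tU_v(x,t)=v+\sum_{y>x}q_{xy}\big(U_v(y,t)-U_v(x,t)\big)+\lambda\big(-\delta_u-U_v(x,t)\big)^+,\qquad x<n,
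\end{equation}
with $U_v(x,0)=0$ for $x<n$ and $U_v(n,t)=-\delta_c$. The maximum is attained by replacing at a USO exactly when $U_v(x,t)<-\delta_u$.

\begin{proposition}\label{prop:sign}
The function $U_v(x,t)$ is non-increasing in $x$. If $U_v(x,t_0)<0$, then $U_v(x,\cdot)$ is non-increasing on $[t_0,\infty)$.
\end{proposition}

\begin{proof}
Drive two components from $x\le y$ by the same noise. Replace the first when the optimal rule replaces the second, and leave it alone if the second fails. The first spell is then at least as long and has no larger surcharge. This proves the first claim.

For the second claim we use downward induction on $x$, the case $x=n$ being trivial. Write $U'=\partial_tU_v$. Let $(t_1,t_2)$ be a maximal interval on which $U_v(x,\cdot)<0$. Then $U_v(x,t_1)=0$ and $U'(x,t_1)\le0$. On this interval every $y>x$ has $U_v(y,t)<0$, and hence $U'(y,t)\le0$. By \eqref{eq:bell}, $U'(x,\cdot)$ is locally Lipschitz, and almost everywhere on $(t_1,t_2)$,
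\[
\partial_tU'(x,t)\le-\Big(\sum_{y>x}q_{xy}+\lambda\mathbf 1\{U_v(x,t)<-\delta_u\}\Big)U'(x,t).
\]
It follows that $U'(x,\cdot)\le0$ on $(t_1,t_2)$, which forces $t_2=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Define the index of a working state by
\[
\gamma(x)=\inf\{K/\tau+v:\ \tau>0,\ v\ge0,\ U_v(x,\tau)\ge0\}.
\]
It is non-decreasing in $x$ by Proposition~\ref{prop:sign}. Let $A_u=\{x:\gamma(x)<u\}$, and let $m(u)$ be the mean time that a new, unmaintained component spends in $A_u$. Write $G=\gthr$. We may assume $G>0$.

\emph{Step 1: a time-threshold policy for each $u$.} Suppose that $A_u$ is not empty, and let $b=\max A_u$. Choose $\tau$ and $v$ with $K/\tau+v<u$ and $U_v(b,\tau)\ge0$, and put
\[
t^*(x)=\inf\{t:U_v(x,t)<-\delta_u\}.
\]
By Proposition~\ref{prop:sign}, this defines a time-threshold policy that acts optimally in every spell. The same proposition gives $U_v(x,s)\ge0$ for all $x\le b$ and $s\le\tau$.

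Cut time into spells at all SOs and replacements. Every spell starts in a state $x\le b$, so its expected surcharge is at most $v$ times its expected length. The surcharges therefore have long-run rate at most $v$. No component is replaced while it is in $A_u$, so replacements have rate at most $1/m(u)$. Hence $G\le u+\cso/m(u)$, that is,
\begin{equation}\label{eq:mu}
m(u)\le\frac{\cso}{G-u},\qquad 0\le u<G .
\end{equation}
This also holds if $A_u$ is empty.

\emph{Step 2: two inequalities for sequential policies.} Fix a sequential policy of finite average cost $g$ and a horizon $H$, and shorten the last gap as before. Let $X_t$ be the state, $M$ the number of gaps, $N$ the number of replacements and $Z$ the total surcharge. Then $KM+\cso N+Z\le C(H)$. Each of the $N+1$ components spends no more time in $A_u$ than it would without maintenance. Wald's identity and \eqref{eq:mu} give
\begin{equation}\label{eq:inside}
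\E\int_0^H\mathbf 1\{X_t\in A_u\}\,dt\le\frac{\cso(\E N+1)}{G-u}.
\end{equation}
Next, consider a spell that starts at a stopping time in state $x$ with horizon $s$. If $0\le v<\gamma(x)-K/s$, then $U_v(x,s)<0$. So, given the past,
\begin{equation}\label{eq:spell}
\E[\text{surcharge}]\ge\big(\gamma(x)-K/s\big)^+\,\E[\text{length}].
\end{equation}

\emph{Step 3: the first bound.} Put $u=G/(1+\alpha)$. Divide the time spent outside $A_u$ into spells, each starting at an SO or at an exit from $A_u$, with horizon the remainder of the gap. Let $s_t$ be the remainder of the gap at time $t$. As $s_t$ decreases during a spell, \eqref{eq:spell} yields
\[
\E Z\ge\E\int_0^H\mathbf 1\{X_t\notin A_u\}\,(u-K/s_t)^+\,dt .
\]
We have $(u-K/s)^+\ge\alpha u-\chi(s)$, where $\chi(s)=(\min\{u,K/s\}-u/e)^+$ and $\int_0^\infty\chi(s)\,ds=K$. Integrating over each gap gives
\[
\E Z+K\,\E M\ge\alpha u\,\E\int_0^H\mathbf 1\{X_t\notin A_u\}\,dt .
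\]
Since $G-u=\alpha u$, combining this with \eqref{eq:inside} gives $\alpha uH\le\E C(H)+\cso$. Hence $G\le(1+1/\alpha)g$.

\emph{Step 4: the second bound.} Put $a=\alpha G$ and $\bar\gamma=\min\{\gamma,a\}$. Integrating \eqref{eq:inside} over $u\in[0,a]$ gives
\begin{equation}\label{eq:layer}
\E\int_0^H\big(a-\bar\gamma(X_t)\big)\,dt\le\cso(\E N+1).
\end{equation}
Fix $h>0$ and cut every gap, from its start, into pieces of length $h$ and possibly one shorter piece. There are at most $M+H/h$ pieces. Start a spell at the beginning of each piece, with the piece as its horizon. If it starts in $x$ and has length $\ell$, then by \eqref{eq:spell} its expected surcharge is at least $\bar\gamma(x)\,\E\ell-K$.

The integral of $\bar\gamma(X_t)$ over the piece exceeds $\bar\gamma(x)\ell$ by at most $ah$ if the spell ends in a replacement. Otherwise the excess is at most $h$ times the increase of $\bar\gamma$ over the piece, and these increases add up to at most $a$ for each component. Therefore
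\[
\E\int_0^H\bar\gamma(X_t)\,dt\le\E Z+K(\E M+H/h)+ah(2\E N+1).
\]
Add \eqref{eq:layer}, use $\cso N\le C(H)$ and let $H\to\infty$. This gives $a\le g+K/h+2ahg/\cso$. Minimising over $h$ gives $a\le g+2\sqrt{2\kappa ag}$, and so $a\le(\sqrt{2\kappa}+\sqrt{1+2\kappa})^2g$.
\end{proof}

For small set-up costs the second bound cannot be improved, even by periodic policies of arbitrary form.

\begin{theorem}\label{thm:sharp}
The suprema of $\gper/\gseq$ and of $\gthr/\gseq$ over all multi-state components with $K/\cso=\kappa$ both tend to $e/(e-1)$ as $\kappa\to0$.
\end{theorem}

\begin{proof}
Since $\gper\le\gthr$, by Theorem~\ref{thm:thr} it suffices to bound $\gper/\gseq$ from below. Fix $\varepsilon\in(0,1)$, an integer $k\ge1$ and rates $\eta,\theta>0$. Put $u_0=m_0=0$, and for $1\le i\le k$,
\[
u_i=\frac{\alpha i}{k},\qquad m_i=\frac1{1-u_i},\qquad \ell_i=\frac K{u_i},\qquad r_i=\lceil(1+\varepsilon)\theta\ell_i\rceil .
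\]
The states, in increasing order, are $W_1,\ldots,W_{k+1},V_{r_1},\ldots,V_1,V_0$. State $W_1$ is new and $V_0$ is failure. For $i\le k$, state $W_i$ moves to $W_{i+1}$ at rate $1/(m_i-m_{i-1})$, and for $j\ge1$, state $V_j$ moves to $V_{j-1}$ at rate $\theta$. In addition, shocks arrive at rate $\eta$. A shock sends $W_i$ to $V_{r_i}$ for $i\le k$, and every other state to $V_0$. The shock map is non-decreasing and all other jumps go to the next state, so this is a multi-state component. Take $\lambda=0$, $\cso=\cuso=1$ and $\delta_c=2(1+\varepsilon)/(\varepsilon\eta)$.

Without further shocks, the passage time from $V_{r_i}$ to $V_0$ tends in probability to $(1+\varepsilon)\ell_i$ as $\theta\to\infty$. Let $\theta\ge1/\ell_1$ be so large that, for each $i$, it is below $(1+\varepsilon)^2\ell_i$ with probability at least $1/2$.

\emph{Periodic policies.} Fix $\tau$. Let $i$ be the largest index with $\tau\le(1+\varepsilon)^3\ell_i$, and $i=0$ if there is none. Call $W_j$ \emph{unsafe} if $j>i$, and put $\beta=\min\{\tau/(1+\varepsilon),(1+\varepsilon)^2\ell_1\}$. A shock in an unsafe state, at least $\beta$ before the next SO, causes a failure before that SO with probability at least $1/2$.

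In any interval of length $y$, the times at least $\beta$ before the next SO have measure at least $(y-\beta)\varepsilon/(1+\varepsilon)$. Each component is unsafe during a single interval. So, by the choice of $\delta_c$, the expected unsafe time up to a multiple $H$ of $\tau$ is at most $\E Z+\beta(\E N+1)$. Each component spends mean time at most $m_i+r_1/\theta$ in the other states. Since $\beta+r_1/\theta\le7\ell_1$,
\[
H\le\E Z+(m_i+7\ell_1)(\E N+1)\le\frac{1+7\ell_1}{1-u_i}\,(\E Z+\E N+1).
\]
Also $K/\tau\ge u_i(1+\varepsilon)^{-3}$. Adding the two cost rates gives
\begin{equation}\label{eq:perlow}
\gper\ge\min\{(1+\varepsilon)^{-3},(1+7\ell_1)^{-1}\}.
\end{equation}

\emph{A sequential policy.} Let $\sigma$ be the time of the first shock or of the entry into $W_{k+1}$, whichever is earlier. At an SO before $\sigma$, choose the gap $\ell_i$ in state $W_i$. At the first SO after $\sigma$, replace the component and begin a new cycle. The number of gaps begun in $W_i$ is at most one plus the time spent there divided by $\ell_i$. So the expected set-up cost of a cycle is at most $kK+\sum_iu_i(m_i-m_{i-1})$.

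Assign each failure to the last shock up to that moment; different failures receive different shocks. If that shock is the first transition in its gap, the failure requires a passage from some $V_{r_i}$ to $V_0$ within time $\ell_i$. There is at most one such shock per cycle, so the expected number of these failures is $o(1)$ as $\theta\to\infty$. Every other shock follows an earlier transition in its gap. At most $k+1$ gaps of a cycle contain a transition, so the expected number of these shocks is at most $\eta(k+1)\ell_1$. Hence
\[
\gseq\le\frac{1+kK+\sum_{i=1}^ku_i(m_i-m_{i-1})+c_c\big(\eta(k+1)\ell_1+o(1)\big)}{\E\sigma}.
\]
The law of $\sigma$ depends on neither $K$ nor $\theta$, and $\E\sigma\to m_k=e$ as $\eta\to0$. As $k\to\infty$, the sum tends to $\int_0^\alpha u(1-u)^{-2}\,du=e-2$. Let $\theta\to\infty$, $K\to0$, $\eta\to0$, $k\to\infty$ and $\varepsilon\to0$, in this order. The bound on $\gseq$ tends to $(e-1)/e$, and the bound \eqref{eq:perlow} tends to $1$.
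\end{proof}

\subsection{Special cases and variants}
For a \emph{prescribed period} $\tau$, Proposition~\ref{prop:round} applies to every system of Section~\ref{sec:model}. Suppose that a sequential policy holds SOs at long-run rate $\phi<1/\tau$ and incurs its other costs at rate $d$. Since $\tau P_\tau\ge H-\tau M$,
\[
g(\tau)\le\frac K\tau+\frac d{1-\tau\phi}.
\]

Under \emph{deferral}, as in \cite{DKR}, the next SO may also be rebooked at every replacement, and $K$ is paid only for SOs that take place. Let $g_{\mathrm{def}}$ be the optimal cost of a multi-state component with this extra freedom. The booked date does not change during a spell, so Steps 2--4 remain valid with $M$ counting bookings. At most $N$ bookings are unpaid, so $KM+\cso N+Z\le(1+\kappa)C(H)$. Thus Theorem~\ref{thm:thr} holds with $(1+\kappa)g_{\mathrm{def}}$ in place of $\gseq$.

If an SO can be \emph{called at any moment}, no constant ratio exists. Take the model of \cite{KKR} with $\lambda=0$, defect rate $\mu$, failure rate $1$ after a defect, and $c_c=1/\mu$. Calling an SO at every defect costs $\mu(K+\cso)$, which vanishes as $\mu\to0$. A periodic policy has at least the failure cost of the policy that removes every defect at every SO. By \cite[Section~4.1]{KKR},
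\[
g(\tau)\ge\frac K\tau+\frac1{1+\mu}\Big(1-\frac{1-e^{-(1+\mu)\tau}}{(1+\mu)\tau}\Big),
\]
which stays bounded away from zero, uniformly in $\tau$.

\section{Numerical results}\label{sec:num}
The guarantee improves when the composition of the cost is known. Suppose that a sequential policy incurs set-up costs at rate $K\phi$ and other costs at rate $d$. Applying Proposition~\ref{prop:upper} to the feasible pair in the proof of Theorem~\ref{thm:main} gives
\[
\gper\le R\,K\phi+\Gamma(R)\,d\qquad\text{for all }R>1 .
\]
Table~\ref{tab} lists some values. If set-ups make up $10\%$ of the sequential cost, then $R=3$ gives a ratio of at most $1.45$. If they make up $2\%$, then $R=5$ gives at most $1.24$.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccccc|}
\hline
$R$ & 1.25 & 1.5 & 1.662 & 2 & 3 & 5\\ \hline
$\Gamma(R)$ & 2.239 & 1.804 & 1.661 & 1.486 & 1.277 & 1.154\\ \hline
\end{tabular}
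\caption{Factors on the set-up costs and on all other costs, rounded up.}\label{tab}
\end{table}

The bound of Theorem~\ref{thm:thr} approaches its limit $e/(e-1)\approx1.582$ slowly. It is about $2.10$, $1.73$ and $1.63$ for $\kappa=10^{-2}$, $10^{-3}$ and $10^{-4}$, respectively.

\section{Conclusions and future work}\label{sec:concl}
For the monotone, irreversibly degrading systems of Section~\ref{sec:model}, we identified the worst-case price of a rigid periodic calendar as the constant $R^*\in[1.653,1.662]$. For multi-state components, time-threshold policies with a well-chosen period are within a universal factor of the sequential optimum, and attain the best possible worst-case factor $e/(e-1)$ in the limit of small set-up costs.

We have no closed form for $R^*$. For multi-state components with unrestricted set-up costs, we only know that the worst case of $\gper/\gseq$ lies between $e/(e-1)$ and $R^*$, and we do not claim that the constant $1+e/(e-1)$ in Theorem~\ref{thm:thr} is sharp. Our proofs use irreversibility and full observation, so Wiener degradation and noisy condition monitoring are not covered.

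\end{document}
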